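# Sharpness Concentration in the Minimalist Edge-of-Stability Example at Every Step Size Below 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) proved that gradient descent on $\mathcal L(x,y)=\frac14(1-x^2y^2)^2$ ends at sharpness within $\frac{20}{3}\eta$ of $2/\eta$, for very small step sizes $\eta$ and local initializations. We remove the small-step assumption. Let $0<\eta<\frac12$. Suppose the initial loss is at most $\frac14$, and gradient flow from the initialization would end at a sharpness that exceeds $2/\eta$ by an explicit margin and is at most $4/\eta$. From almost every such initialization, gradient descent converges to a global minimum with sharpness in $[\frac2\eta-\frac\eta2(1-16\eta^4),\frac2\eta)$. The range of step sizes and the constant $\frac12$ are both optimal. Under a possibly larger explicit margin, the gap to $2/\eta$ has exact order $\eta(1-4\eta^2)$ over the whole range.

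## 1 Introduction

Gradient descent (GD) with step size $\eta$ often trains neural networks at the *edge of stability* (EoS). In this regime the sharpness, which is the top eigenvalue of the Hessian, hovers near $2/\eta$ (Cohen et al., 2021). Zhu et al. (2023) reproduced two features of this regime in a 4-layer scalar network with coupled entries. Many initializations lead to a final sharpness just below $2/\eta$ (*sharpness concentration*), and the final sharpness follows $2/\eta$ when $\eta$ changes (*sharpness adaptivity*).

Their experiments and their theorem concern very different step sizes. At $\eta=0.2$ they observe final sharpness in $(2/\eta-0.1,\,2/\eta)$ on a large region. Their theorem gives the interval $(2/\eta-\frac{20}3\eta,\,2/\eta)$, and it requires $\eta<K^{-2}/(8\cdot10^6)$ for a large constant $K$. It also requires $|x_0y_0-1|<K^{-1}$, with $x_0$ within relative distance $O(K^{-2})$ of a minimum of sharpness $2/\eta$. Gan (2026a) identified the leading term of the gap, again locally and for sufficiently small $\eta$.

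Does sharpness concentration need a small step size? We show that in this model it does not.

### 1.1 Our Results

Write $\mathcal L_0$ for the initial loss. Write $\phi_0$ for the sharpness of the minimum that gradient flow would reach from the initialization. Put
$$m_\eta=\min\{\tfrac12,\ 8\eta^2\log(1/\eta)\}.$$

**Theorem 1.1 (Sharpness Concentration, Informal).** *Let $0<\eta<\frac12$. From almost every initialization with*
$$\mathcal L_0\le\tfrac14,\qquad \tfrac2\eta\big(1+\min\{8\mathcal L_0,m_\eta\}\big)\le\phi_0\le\tfrac4\eta,\tag{1}$$
*GD converges to a global minimum with sharpness in $(\frac2\eta-\frac\eta2,\frac2\eta)$.*

- **The step-size range is optimal.** For $\eta\ge\frac12$, no global minimum has sharpness below $2/\eta$.
- **The constant is optimal.** The term $\eta/2$ cannot be replaced by $c\eta$ with $c<\frac12$ (Theorem 3.2). At $\eta=0.2$ our interval is the one reported in the experiment of Zhu et al.
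- **The region is not local.** It contains every point with $|x_0y_0|\le\sqrt2$ and $3/\eta\le\phi_0\le4/\eta$. The weights may change sign during training.

Section 3 gives the formal statements, including sharpness adaptivity. The appendices contain the proofs, which use no outside results.

### 1.2 Related Works

The closest quantitative result is due to Gan (2026a), who treats a class of objectives $l(xy)$. For our objective it gives final sharpness $2/\eta-\eta/2+O(\eta^{5/3})$, so the asymptotic constant $\frac12$ is his. It assumes a sufficiently small step size and an initialization near the minima, slightly above the threshold. Our contribution is a bound with no error term that holds for every $\eta<\frac12$ on the region (1).

Kreisler et al. (2023) allow moderate step sizes in scalar networks. They introduced the gradient flow solution (GFS) sharpness $\phi$, and proved that it is nonincreasing on an invariant set where $\phi\le2\sqrt2/\eta$ and no weight changes sign. Their bound on the final sharpness is conditional: some iterate must have $\phi=(2-\delta)/\eta$ and loss at most $\delta^2/200$. We use their quantity but need no such condition. MacDonald et al. (2025) and Gan (2026b) prove local convergence results near manifolds of minima in greater generality.

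Ahn et al. (2023) and Song and Yun (2023) analyze the limiting sharpness for convex Lipschitz $l$, the latter through bifurcation diagrams. Chen and Bruna (2023) study period-2 orbits of GD. Wang et al. (2022) and Liang and Montúfar (2025) treat large steps in the degree-2 model.

The coordinates $x^2-y^2$ and $xy$, and the picture of a 2-step trajectory following a parabola, come from Zhu et al. (2023). We turn that approximate curve into an exact one-sided barrier.

## 2 Preliminaries and Notations

### 2.1 Gradient Descent on the Degree-4 Model

Primes denote values after one and two GD steps. Let
$$z=xy,\qquad w=z^2-1,\qquad h=zw,\qquad H=h^2=w^2(1+w).$$
Then $\mathcal L=w^2/4$, and the update is $x'=x-\eta hy$, $y'=y-\eta hx$.

A global minimum has sharpness $2(x^2+y^2)\ge4$. Gradient flow conserves $x^2-y^2$, so the GFS sharpness is
$$\phi(x,y)=2\sqrt{(x^2-y^2)^2+4}.$$

**Definition 1.** An initialization is *regular* for $\eta$ if no iterate is exactly a critical point, that is, $h_t\neq0$ for all $t$.

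For fixed $\eta$ and $t$, the value $h_t$ is a polynomial in $(x_0,y_0)$. It is nonzero at $(s,s)$ for small $s>0$. Hence almost every initialization is regular.

### 2.2 Reparameterization

Fix $\eta\in(0,\frac12)$ and set
$$\varepsilon=\eta^2,\qquad\bar\varepsilon=\varepsilon(1-4\varepsilon),\qquad\gamma=\tfrac14\varepsilon(1-16\varepsilon^2).$$
Then $\bar\varepsilon/4\le\gamma\le\min\{\varepsilon/4,1/40\}$. The position along the minima is described by
$$d=\eta|x^2-y^2|,\qquad\sigma=\tfrac\eta2\phi=\sqrt{d^2+4\varepsilon},\qquad\rho=\sigma-1,\qquad B=\rho+\gamma.$$
Finally, let
$$r=\eta(x^2+y^2)=\sqrt{\sigma^2+4\varepsilon w},\qquad q=\varepsilon z^2w,\qquad p=r-q,\qquad\tau=1-pw.$$
Direct substitution gives the exact update
$$z'=z-ph=\tau z,\qquad d'=|1-\varepsilon H|\,d,\qquad r'=(1+\varepsilon H)r-4q.\tag{2}$$

We call a state *outer* if $w>0$ and *inner* if $w<0$. The *cost* of a sequence of steps is the decrease of $\sigma$ along it.

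## 3 Dynamics of Gradient Descent at Finite Step Size

### 3.1 A Barrier for the 2-Step Update

This subsection is motivation only. When $\eta$, $\rho$ and $w$ are small,
$$H''\approx H(1+8\rho-8H),\qquad\rho''\approx\rho-2\eta^2H.$$
The quantity
$$F=B-H$$
therefore satisfies $F''\approx(1-8H)F$, and the curve $F=0$ corresponds to the parabola of Zhu et al.

At finite step size the trajectory no longer follows this curve. We show that near the threshold the outer states still cannot cross it from the side $F\ge0$. This keeps $B\ge0$, which is the lower bound we want on the sharpness.

### 3.2 Convergence on EoS

**Theorem 3.1 (Sharpness Concentration).** *Let $0<\eta<\frac12$, and let $(x_0,y_0)$ be a regular initialization satisfying (1). Then GD converges to a global minimum whose sharpness $\lambda$ satisfies*
$$\frac2\eta-\frac\eta2\,(1-16\eta^4)\ \le\ \lambda\ <\ \frac2\eta.\tag{3}$$
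*Moreover, $\mathcal L_{t+1}/\mathcal L_t\to(\eta\lambda-1)^2<1$.*

The hypotheses of Theorem 3.1 of Zhu et al. imply $\mathcal L_0\le\frac14$ and $22\eta^{7/4}\le\rho_0\le1$. Since $m_\eta\le22\eta^{7/4}$, their region is contained in (1).

**Theorem 3.2 (Matching Lower Bound on the Gap).** *For each $\delta\in(0,1)$ there is a constant $\Lambda$, depending only on $\delta$, with the following property. Under the hypotheses of Theorem 3.1, if also $\phi_0\ge\frac2\eta(1+m_\eta)$, then*
$$\frac2\eta-\lambda\ \ge\ (1-\delta)\,\frac\eta2\cdot\frac{1-4\eta^2}{(1+\Lambda\eta^2)^2}.$$

On this region the gap is thus between two absolute constant multiples of $\eta(1-4\eta^2)$, for all $\eta\in(0,\frac12)$. Letting $\eta\to0$ shows that the constant $\frac12$ in (3) is optimal.

**Corollary 3.3 (Sharpness Adaptivity).** *Fix $(x_0,y_0)$ with $0<|x_0y_0|\le\sqrt2$ and $|x_0y_0|\ne1$. GD converges to a global minimum satisfying (3) for all but countably many $\eta<\frac12$ in the interval*
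$$\big[\,2(1+\min\{8\mathcal L_0,\tfrac12\})/\phi_0,\ \ 4/\phi_0\,\big].$$

*Proof.* Condition (1) holds for these $\eta$. Each $h_t$ is a polynomial in $\eta$ that is nonzero at $\eta=0$, so regularity fails for only countably many $\eta$. ∎

The proof of Theorem 3.1 follows the trajectory through two phases.

**Phase 1 (Large oscillations, Appendix C).** For $\sigma$ up to 2, the motion need not resemble a period-2 orbit. Indeed, the small-step limiting map $z\mapsto z-\sigma h$ is conjugate at $\sigma=2$ to the chaotic map $\sin\theta\mapsto\sin3\theta$. We bound only the cost between consecutive outer states. This shows that a trajectory coming from large $\sigma$ arrives near the threshold with $F\ge0$.

**Phase 2 (Along the barrier, Appendix B).** Near the threshold, outer and inner states alternate, and $F\ge0$ is preserved. A trajectory that starts there with $F<0$ reaches the barrier at cost $O(\eta^2\log(1/\eta))$. This is the origin of the margin $m_\eta$.

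## 4 Discussion and Conclusion

In the minimalist example, sharpness concentration holds at every step size for which some minimum has sharpness below $2/\eta$. Two questions remain open here. We prove an asymptotic linear rate but no hitting-time bound on the enlarged region. We also do not describe the full basin of convergence, whose boundary appears fractal in the experiments of Zhu et al.

## A One-Step Estimates

Throughout the appendices, trajectories are regular and $0<\varepsilon<\frac14$.

**Lemma 1.** *The set $\Omega=\{|w|\le1,\ \sigma\le2\}$ is forward invariant. On $\Omega$,*
$$0\le p\le\min\{\sigma+\varepsilon w(2/\sigma-1-w),\ 2-\varepsilon w^2\},\tag{4}$$
$$(1-\varepsilon H)\sigma\le\sigma'\le\sigma,\qquad\sigma-\sigma'\le EH.\tag{5}$$
*Here $E=\varepsilon d^2/\sigma=\varepsilon(\sigma-4\varepsilon/\sigma)$ is increasing in $\sigma$, and*
$$E\le\min\{\varepsilon\sigma,\ \sigma^3/16,\ \bar\varepsilon\sigma+8\varepsilon^2\rho\}.\tag{6}$$
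*At inner states we also have $H\le\frac4{27}$, $\max\{d,\sigma|z|\}\le p\le\sigma$, and*
$$|z'|-1\ge(1-|z|)\big(\sigma z^2(1+|z|)-1\big).\tag{7}$$

*Proof.* Concavity of the square root gives $r\le\sigma+2\varepsilon w/\sigma$ and $r\le\sqrt{4+4\varepsilon w}\le2+\varepsilon w$. Also $r\ge2\eta|z|\ge q$. This proves (4).

Since $0\le p\le2$, the point $z'$ lies between $z$ and $3z-2z^3$. Both are in $[-\sqrt2,\sqrt2]$. Since $\varepsilon H<\frac12$, we have $d'=(1-\varepsilon H)d$. Invariance and the first part of (5) follow. The second part follows from convexity of $d\mapsto\sqrt{d^2+4\varepsilon}$.

In (6), the first bound is immediate and the second follows by maximizing over $\varepsilon$. The third follows from $E=\bar\varepsilon\sigma+4\varepsilon^2(\sigma-1/\sigma)$.

At an inner state, $p\le\sigma$ by (4). Also $p\ge r\ge d$, and $r^2\ge\sigma^2(1+w)$ because $4\varepsilon\le\sigma^2$. Finally, $|z'|-1=(1-|z|)(p|z|(1+|z|)-1)$. ∎

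All states below lie in $\Omega$. We will also use
$$B\ge0\quad\Longrightarrow\quad d^2\ge1-2\gamma-4\varepsilon\ge(1-4\varepsilon)(1-\varepsilon)>0.\tag{8}$$

## B The Barrier

Define the box $\mathbb B=\{w>0,\ H\le0.09,\ 0\le B\le0.09\}$, and let $c_0=10^{-5}$.

**Lemma 2.** *Every state in $\mathbb B$ satisfies $w'<0<w''$, $H''\ge c_0H$ and $\sigma-\sigma''\le2.6EH$. Moreover:*

1. *If $F\ge0$, then $F''\ge0$. In particular, the state two steps later is in $\mathbb B$.*
2. *If $F<0$, then $H''\le H$, $\ \sigma-\sigma''\le2.5\varepsilon H$, and $F''\ge F+2.5H(|F|+\varepsilon\bar\varepsilon/7)$.*

*Proof.* By the symmetry $y\mapsto-y$, we may take $z>0$. In $\mathbb B$ we have $w<0.27$, $0.975\le\sigma\le1.09$, $r<1.21$ and $|F|\le0.09$. Write $G=\varepsilon H=qw$ and $F_+=\max\{F,0\}$.

**Step 1: alternation.** Let
$$\alpha=p-\sigma=\varepsilon w\Big(\frac4{r+\sigma}-1-w\Big)\ge0.$$
By (4), $\alpha\le\varepsilon w(1.06-w)$. Hence $p<1.15$ and $0<\tau<1$. Again by (4),
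$$p\alpha=\sigma\alpha+\alpha^2\le\varepsilon w(2-\sigma-\sigma w)+1.13\varepsilon^2w^2\le\varepsilon w(1+\gamma).\tag{9}$$
Next,
$$0.6<(1+w)(1-1.15w)^2\le z'^2\le e^{-0.95w}\le1-w/2.$$
So $w'<0$ and $1-z'\ge w/4$. By (5) and (6), $\sigma'>0.96$. Then (7) gives $z''-1\ge0.02(1-z')$. Therefore $w''\ge w/100$ and $H''\ge c_0H$.

**Step 2: an exact 2-step formula.** Regard $h$ as the function $z^3-z$, and define
$$J(u)=1-\frac{h(z-uh(z))}{h(z)}=(2+3w)u-3z^2wu^2+z^2w^2u^3.$$
Put $n=J(p)-2$. Then $h'=-(1+n)h$, and $n>-1$ by Step 1.

Using $r=p+q$ and $pG=q(1-\tau)$ in (2) gives $r'=p-q(2+\tau-G)$. Also $q'=-\tau(1+n)q$. Hence $p'=p-q(2-G-\tau n)$.

Now $z''=z-\zeta h$ with $\zeta=p-(1+n)p'$. Substituting for $p'$ gives
$$\zeta=q(2-G)-n\hat p,\qquad\text{where}\quad\hat p=p-q\big(2-G-\tau(1+n)\big).\tag{10}$$

**Step 3: bounding $n$ and $\hat p$.** The function $J$ is concave for $u<1/w$. Its slope at $u=1$ is
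$$A=2-3w-3w^2+3w^3\in(0,\,2-3w].$$
Expanding gives $J(1)-2+AH=-6w^4+3w^6\le0$. The tangent line at $u=1$ therefore yields
$$n\le A(p-1-H)=A(\alpha+F-\gamma).\tag{11}$$
Since $w(2-3w)(1.06-w)\le w(2.12-4.37w)\le0.26$, we get
$$n\le0.26\varepsilon+2F_+\le0.245.\tag{12}$$
Consequently $0<2-G-\tau(1+n)<2$. As $q\le0.343\varepsilon$, this gives
$$\sigma-0.69\varepsilon\le\hat p\le p.$$

**Step 4: bounding $H''$.** We have $(1+w)G\le0.11w$, so $q(2-G)\ge\varepsilon w(2+1.8w)$. By (9), $A\hat p\alpha\le\varepsilon w(2-3w+2\gamma)$. Thus (10) and (11) give
$$\zeta\ge4.8\varepsilon w^2-2\varepsilon\gamma w+A\hat p(\gamma-F).$$

Let $\Theta=(2+3w)A\hat p$. Since
$$(2+3w)A=4-15w^2-3w^3+9w^4\in[4-16w^2,\,4],$$
we have $2.25\le\Theta\le4.6$ and $\Theta\ge4\sigma-2.76\varepsilon-18.4w^2$. Using $\gamma\le\varepsilon/4$ and $w^2\le H$,
$$\begin{aligned}(2+3w)\zeta+\Theta F&\ge9.6\varepsilon H-1.52\varepsilon\gamma+\Theta\gamma\\&\ge\gamma(4\sigma-4.28\varepsilon)+5\varepsilon H\\&\ge4\gamma\sigma(1-1.1\varepsilon)+5\varepsilon H.\end{aligned}$$

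Define
$$E_0=\bar\varepsilon\sigma+2\varepsilon H,\qquad X=(1+1.8\varepsilon)E_0.$$
We have $4\gamma=\bar\varepsilon(1+4\varepsilon)$ and $(1+4\varepsilon)(1-1.1\varepsilon)\ge1+1.8\varepsilon$. It follows that $(2+3w)\zeta\ge X-\Theta F$.

The function $\log(z^3-z)$ is concave on $(1,\infty)$, which contains both $z$ and $z''$. Its tangent line at $z$ gives
$$H''\le He^{-2(2+3w)\zeta}\le He^{-2X}e^{2\Theta F}.\tag{13}$$

We record some bounds on $X$. First, $E_0\le\varepsilon(1.27-4.36\varepsilon)\le0.093$, so $X\le0.135$ and $e^{-2X}\ge0.73$. Second,
$$(1+1.8\varepsilon)^2(1.27-4.36\varepsilon)\le1.27+0.212\varepsilon\le1.33.$$
Therefore
$$1-e^{-2X}\ge2X-2X^2\ge E_0(2+0.94\varepsilon).\tag{14}$$

**Step 5: the cost.** By (5),
$$\sigma-\sigma''\le E(H+H')=EH\big(1+(1+n)^2\big).$$
By (12),
$$1+(1+n)^2\le2+0.54\varepsilon+4.7F_+\le2.56.$$
Together with $E\le1.09\varepsilon$, this proves both cost bounds in the lemma.

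Since $\rho\le H+F_+$, (6) also gives $E\le E_0+F_+/2$. Using $H(4.7E_0+1.28)\le0.16$, we obtain
$$\sigma-\sigma''\le HE_0(2+0.54\varepsilon)+0.16F_+.\tag{15}$$

**Step 6: conclusion.** Insert (13), (14) and (15) into $F''=F-(\sigma-\sigma'')+H-H''$. This gives
$$F''\ge F-0.16F_++0.4\varepsilon E_0H+He^{-2X}(1-e^{2\Theta F}).\tag{16}$$

Suppose $F\ge0$. Then $H\le0.09-F\le0.09(1-\Theta F)$. Since $e^{2u}-1\le2u/(1-u)$ for $0\le u<1$,
$$H(e^{2\Theta F}-1)\le0.18\,\Theta F\le0.83F.$$
So (16) gives $F''\ge0.01F\ge0$.

Suppose $F<0$. Then $H''\le H$ by (13). Moreover,
$$e^{-2X}(1-e^{2\Theta F})\ge0.73\cdot4.5|F|\,(1-2.25|F|)\ge2.5|F|.$$
Also $0.4\varepsilon E_0\ge0.39\varepsilon\bar\varepsilon\ge2.5\varepsilon\bar\varepsilon/7$. Now (16) gives part 2. ∎

The next lemma gives estimates in the opposite direction.

**Lemma 3.** *On $\mathbb B$, with constants independent of $\varepsilon$ and of the state,*
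$$\frac{H''}H=1+8(\rho-H)+O(\rho^2+H^2+\varepsilon H),\qquad\sigma-\sigma''\ge\frac{2\bar\varepsilon H}{1+C(|\rho|+H+\varepsilon)}.$$

*Proof.* Keep the notation of Lemma 2, and let $R=\rho^2+H^2+\varepsilon H$. Note that $(|\rho|+H+\varepsilon w)^2=O(R)$.

The formula for $\alpha$ gives
$$\alpha=\varepsilon w+O\big(\varepsilon w(|\rho|+w)\big)=\varepsilon w+O(R).$$
The error in (11) is $O(w^4+(p-1)^2)=O(R)$. Hence
$$n=A(\rho-H)+2\varepsilon w+O(R).$$
Also $\hat p=1+O(|\rho|+\varepsilon w)$ and $q(2-G)=2\varepsilon w+O(R)$. So (10) gives $\zeta=A(H-\rho)+O(R)$. The first claim follows from $H''/H=(1-J(\zeta))^2$ and $(2+3w)A=4+O(H)$.

For the second claim, put $u=\varepsilon(H+H')$. By (2),
$$2\sigma(\sigma-\sigma'')\ge d^2-d''^2\ge d^2(1-e^{-2u})\ge\frac{2ud^2}{1+2u}.$$
Here $u\ge2\varepsilon H/(1+2|n|)$, and both $u$ and $n$ are $O(|\rho|+H+\varepsilon)$. Now apply (8). ∎

## C Large Oscillations

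**Definition 2.** An outer state is *protected* if $B\ge H$ or $B'\ge\frac18$.

**Lemma 4 (Steps from outer states).** *Let $w>0$.*

1. *If $B\ge0.46$, then $B'\ge\frac18$.*
2. *If $\sigma\ge1$ and $w'>0$, then $\sigma>1.7$ and $B''\ge\frac18$.*

*Proof.* Put $u=1-2\varepsilon\in(\frac12,1)$. Since $H\le2$, we have $\sigma'\ge\psi(\sigma)$, where
$$\psi(s)^2=u^2s^2+4\varepsilon(1-u^2)=2-2u+(s^2-2)u^2+2u^3.$$

(1) The function $\psi$ is increasing and 1-Lipschitz. Hence $1+B'\ge\psi(\sigma+\gamma)\ge\psi(1.46)$. The inequalities $u^2\ge u-\frac14$ and $2u^3\ge1.87u-0.7$ give
$$\psi(1.46)^2\ge2-2u+0.13u^2+2u^3\ge1.2675>(9/8)^2.$$

(2) We have $p\ge\sigma-2\varepsilon\ge\frac12$. If $pw\le1$, then $z'^2\le e^{w-2pw}\le1$, contrary to $w'>0$. So $pw>1$, and $1<|z'|\le\sqrt2(pw-1)$. Thus $pw>1.707$.

By (4), $pw\le\sigma w+\varepsilon w^2(1-w)\le\sigma$. Hence $\sigma>1.707$, and
$$\sigma'^2\ge2-2u+0.9u^2+2u^3\ge1.475,$$
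because this cubic is increasing for $u\ge\frac12$.

By (4) again, $pw\le2w-\varepsilon w^3\le2-\varepsilon$. So $1+w'\le2(1-\varepsilon)^2$, and
$$\varepsilon H'\le2\varepsilon\big[(1-\varepsilon)(1-4\varepsilon+2\varepsilon^2)\big]^2\le2\varepsilon(1-2.5\varepsilon)^4\le0.066.$$
Finally, (5) gives $\sigma''\ge0.934\sqrt{1.475}>9/8$. ∎

Next consider an inner state followed by an outer state. Since $p\le\sigma$, the AM–GM inequality gives
$$w'\le W(\sigma):=\frac{4(1+\sigma)^3}{27\sigma}-1,\qquad H'\le\bar H(\sigma):=W^2(1+W).$$
For $\sigma\ge1$ the function $W$ is positive, increasing and convex, and therefore so is $\bar H$. Evaluation gives $\bar H(1.07)<0.064$ and $\bar H(1.5)<0.46$. By convexity,
$$\bar H(1+\rho)\le0.92\rho\qquad\text{for }0.07\le\rho\le0.5.\tag{17}$$

**Lemma 5 (Overshoot).** *If $w<0<w'$ and $B\ge\frac5{64}$, then the next state is protected and $B'\ge0.064$.*

*Proof.* The step costs at most $\frac4{27}E$. There are three cases.

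- If $\rho<0.07$, then $B'\ge\frac5{64}-\frac4{27}\cdot\frac{1.07^3}{16}>0.064>H'$.
- If $0.07\le\rho\le0.5$, then (6) gives $\frac4{27}E\le\frac4{27}(1.5\bar\varepsilon+\rho/2)\le\gamma+0.08\rho$. So $B'\ge0.92\rho\ge H'$ by (17).
- If $\rho>0.5$, note that $\sigma'$ increases with $\sigma$ at fixed $H$. The cost bound at $\rho=0.5$ then gives $B'\ge0.46$, and Lemma 4(1) applies to the next state. ∎

**Lemma 6 (Runs of inner states).** *At an inner state,*
$$\sigma-\sigma'\le\min\{0.39\varepsilon,\ \sigma^2/27\}\,(|z'|-|z|).\tag{18}$$
*A run of inner states along which $\sigma\ge1$ is finite. If an inner state satisfies*
$$B-(1-|z|)\sigma^2/27\ge\tfrac5{64},\tag{19}$$
*then its run is finite and Lemma 5 applies to the step that ends it. Condition (19) holds whenever $B\ge\frac18$.*

*Proof.* We have $|z'|-|z|=p|h|\ge d|h|$ and $|h|\le\frac2{3\sqrt3}$. Thus (5) gives
$$\sigma-\sigma'\le\frac2{3\sqrt3}\,\frac{\varepsilon d}\sigma\,(|z'|-|z|).$$
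Also
$$\varepsilon d/\sigma=\varepsilon\sqrt{1-4\varepsilon/\sigma^2}\le\min\{\varepsilon,\ \sigma^2/(6\sqrt3)\}.$$
This proves (18).

In an infinite run with $\sigma\ge1$, the sequence $|z_t|$ would increase, with $p_t\ge|z_t|$ bounded away from zero. Then $h_t\to0$ and $|z_t|\to1$, which contradicts (7).

Under (19), summing (18) shows that $B\ge\frac5{64}$ throughout the run. In particular $\sigma>1$ there. Finally, $B-(1+B)^2/27$ is increasing on $\Omega$ and equals $\frac5{64}$ at $B=\frac18$. ∎

**Proposition 7.** *A protected state is eventually followed by another outer state, and the first such state is protected.*

*Proof.* Suppose first that $B'\ge\frac18$. If $w'>0$, apply Lemma 4(2). If $w'<0$, apply Lemma 6.

By Lemma 4(1), it remains to treat $H\le B<0.46$. If $B\le0.09$, apply Lemma 2(1). Otherwise, (5) and (6) give
$$B'\ge B\big(1-(1+B)^3/16\big).$$
The right side increases on $[0,0.46]$. At $B=0.09,\ 0.11,\ 0.14$ it exceeds $0.082,\ 0.1,\ 0.127$ respectively. So the case $B\ge0.14$ is covered by the first paragraph.

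For $0.09<B<0.14$, we have $w'<0$ by Lemma 4(2), and $p\le\sigma+\frac1{16}$ by (4). Two cases remain.

- Suppose $0.09<B<0.11$. Then $w<0.292$ and $p<1.18$, so $z'^2>0.55$. Also $\sigma'>1.05$. Hence $w''>0$ by (7). Since $B'>\frac5{64}$, Lemma 5 applies.
- Suppose $0.11\le B<0.14$. Then $w<0.33$ and $p<1.21$, so $|z'|>0.69$. The next state satisfies (19), because $0.1-0.31\cdot1.14^2/27>\frac5{64}$. Lemma 6 applies. ∎

## D Proof of Theorem 3.1

By (1), the initialization lies in $\Omega$ and satisfies
$$\rho_0\ge\min\{\tfrac12,\ 2w_0^2,\ 4\varepsilon\log(1/\varepsilon)\}.$$

**Claim.** *We have $B_t\ge0$ for all $t$, and infinitely many states are outer.*

Since $B_t$ is nonincreasing, Proposition 7 proves the claim as soon as one state is protected. We distinguish three cases.

**Case (a): $\rho_0\ge\frac12$.** Apply Lemma 4(1) if $w_0>0$, and Lemma 6 if $w_0<0$.

**Case (b): $\rho_0\ge2w_0^2$.** If $w_0>0$, then $H_0\le2w_0^2\le B_0$, so the initial state is protected. If $w_0<0$ and $B_0\ge\frac18$, apply Lemma 6.

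Otherwise $v=-w_0$ lies in $(0,\frac14)$, and $w_1>0$ by (7). We have
$$w_1\le(1-v)(1+\sigma_0v)^2-1\le v(1.25-0.98v).$$
Hence
$$H_1\le v^2(1.25-0.98v)^2(1+1.25v)\le1.57v^2.$$
By (5) and (6), $B_1\ge2v^2-0.09v^2$. So the state at time 1 is protected.

**Case (c): $4\varepsilon\log(1/\varepsilon)\le\rho_0<\frac12$.** Here $\varepsilon<\frac1{16}$, so $\log(1/\varepsilon)>2.77$.

If $w_0>0$, the first step costs at most $3\varepsilon$, and $w_1<0$ by Lemma 4(2). By (18), the first run of inner states, including its exit step, costs at most $0.39\sqrt2\,\varepsilon<0.56\varepsilon$. Thus $\sigma>1$ during this run. It therefore ends at an outer state, at a time $T$ with
$$\rho_T\ge\rho_0-3.56\varepsilon\ge\varepsilon\log(1/\varepsilon).\tag{20}$$

If $B_{T-1}\ge\frac5{64}$, this state is protected by Lemma 5. Otherwise $H_T\le\bar H(1.08)<0.09$, so it lies in $\mathbb B$.

In the latter case, index the states at times $T+2i$ by $i$, and put $s=\varepsilon\bar\varepsilon/7$. Suppose that states $0,\dots,N$ lie in $\mathbb B$ and have $F<0$. By Lemma 2(2), the numbers $Y_i=s-F_i\in(s,\,s+0.09]$ satisfy $Y_{i+1}\le(1-2.5H_i)Y_i$ for $i<N$. Since $\bar\varepsilon\ge\frac34\varepsilon$,
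$$2.5\sum_{i<N}H_i\le\log(1+0.09/s)\le2\log(1/\varepsilon).$$
The $N+1$ double steps thus cost at most $2\varepsilon\log(1/\varepsilon)+0.23\varepsilon$. State $N+1$ has
$$\rho\ge2\varepsilon\log(1/\varepsilon)-3.79\varepsilon>0,\qquad H_{N+1}\le H_N,$$
so it also lies in $\mathbb B$.

By induction, either the trajectory reaches a state of $\mathbb B$ with $F\ge0$, which is protected, or all these states lie in $\mathbb B$. The claim holds in both cases.

**Convergence.** By the claim and (8), $d_t=d_0\prod_{j<t}(1-\varepsilon H_j)$ has a positive limit. Hence $\sum_tH_t<\infty$. It follows that $h_t\to0$ and $z_{t+1}-z_t\to0$, so $z_t$ converges to a root of $z^3-z$. Infinitely many states are outer, so this root is $\pm1$.

The difference $x_t^2-y_t^2$ keeps its sign and converges. Thus $x_t^2$ and $y_t^2$ have positive limits. The GD steps tend to zero, so $(x_t,y_t)$ converges to a global minimum. Its sharpness is
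$$\lambda=2\sigma_\infty/\eta\ge2(1-\gamma)/\eta,$$
which is the lower bound in (3).

**The strict upper bound.** By (2),
$$w_{t+1}/w_t=\tau_t^2-p_t(1+\tau_t)\longrightarrow1-2\sigma_\infty=1-\eta\lambda.$$
Since $w_t\to0$ and $w_t\ne0$, this forces $\rho_\infty\le0$. In particular, all sufficiently late outer states lie in $\mathbb B$.

Suppose $\rho_\infty=0$. Then $\rho_t\downarrow0$, and Lemma 3 gives $H''\ge H(1-CH)$ at all sufficiently late outer states. As $\sum_tH_t<\infty$, this keeps $H$ bounded away from zero along them, a contradiction.

Hence $\lambda<2/\eta$. Squaring the limit above gives the stated rate. ∎

## E Proof of Theorem 3.2

**Entering the box.** We first find a time $T$ such that all states at times $T+2i$ lie in $\mathbb B$ and
$$\rho_T\ge\min\{0.03,\ \varepsilon\log(1/\varepsilon)\}.\tag{21}$$
The hypothesis places us in Case (a) or Case (c) of Appendix D. In Case (c) with $B_{T-1}<\frac5{64}$, the time $T$ in (20) works.

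In the remaining cases, Appendix D gives a sequence of protected states. It starts either with $\rho\ge\frac12$ or with an output of Lemma 5. Take its first member with $B\le0.09$, which exists because $\rho_\infty<0$. By the proof of Proposition 7, this member is an output of Lemma 5. It therefore has $B\ge0.064$, which gives (21). It also has $H\le B$, so Lemma 2(1) keeps all later outer states in $\mathbb B$.

Index the states at times $T+2i$ by $i$.

**Parameters.** We will choose $L\ge1$ large in terms of $\delta$, and then $\Lambda$ large in terms of $L$ and $\delta$. Put
$$k=1+\Lambda\varepsilon,\qquad\ell=L\bar\varepsilon/k\le\min\{L\varepsilon,\ L/\Lambda\}.$$
For large $\Lambda$, the number $\ell$ is smaller than the right side of (21), for every $\varepsilon$. To see this, use $\ell\le L\varepsilon$ when $\varepsilon<e^{-L}$, and $k>L$ otherwise.

If $\rho_\infty<-\ell$, the theorem holds, because $\ell\ge\bar\varepsilon/(4k^2)$. So assume $\rho_\infty\ge-\ell$. Let $j\ge1$ be the first index with $\rho_j\le\ell$. Then $|\rho_i|\le\ell$ for all $i\ge j$.

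**A reverse barrier.** By Lemma 3 there is an absolute constant $C_1$ with the following property. If $\Lambda\ge C_1$, $|\rho|\le\ell$ and $kH\le2\ell/c_0$, then
$$H-H''\le8H(kH-\rho+C_1\ell^2),\qquad\sigma-\sigma''\ge\frac{2\bar\varepsilon H}{k_1},$$
where $k_1=1+C_1(\ell+\varepsilon)$. Define
$$\beta=\frac{\bar\varepsilon}{4kk_1}\le\ell,\qquad V=\rho+\beta-C_1\ell^2-kH.$$
At such states the two inequalities combine to give
$$V''\le(1-8kH)V.\tag{22}$$
For large $\Lambda$ the factor is nonnegative, since $8kH\le16\ell/c_0\le1$.

If instead $kH>2\ell/c_0$, then $kH''>2\ell$ by Lemma 2, so $V''<0$. Thus, from index $j$ on, the inequality $V\le0$ persists once it holds. In that case $V_\infty\le0$.

Now suppose $V_i>0$ for all $i\ge j$. Then $kH_i<2\ell$ for these $i$, and $H_{j-1}\le2\ell/(c_0k)$ by Lemma 2. For large $\Lambda$, the double step from $j-1$ to $j$ costs at most
$$3\varepsilon H_{j-1}\le\frac{6\ell}{c_0\Lambda}\le\frac\ell2.$$
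Hence $\rho_j\ge\ell/2$.

For $i\ge j$, (6) gives $E\le\bar\varepsilon(1.09+2L/\Lambda)\le2\bar\varepsilon$. So each double step costs at most $6\bar\varepsilon H_i$. Since $\rho_\infty<0$, we get
$$\sum_{i\ge j}H_i\ge\frac{\ell}{12\bar\varepsilon}=\frac L{12k}.$$
Then (22) and $V_j\le2\ell$ give $V_\infty\le2\ell e^{-2L/3}$.

**Conclusion.** In both cases,
$$-\rho_\infty\ge\beta-C_1\ell^2-2\ell e^{-2L/3}\ge\beta\Big(1-4Lk_1\big(C_1L/\Lambda+2e^{-2L/3}\big)\Big),$$
where we used $\ell=4Lk_1\beta$.

Since $k_1\le1+2C_1$, choosing $L$ and then $\Lambda$ large makes the last factor at least $1-\delta$. Taking $\Lambda\ge C_1(L+1)$ also ensures $k_1\le k$. Therefore
$$\frac2\eta-\lambda=-\frac{2\rho_\infty}\eta\ge(1-\delta)\frac{\bar\varepsilon}{2\eta k^2}=(1-\delta)\,\frac\eta2\cdot\frac{1-4\eta^2}{(1+\Lambda\eta^2)^2}.\qquad∎$$
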